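\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\fs}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\define}{:=}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\title{The Cost of Multiplexing in the Bayesian Control Rule\\
for Consistent Product Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian control rule is known to converge for finitely many operation
modes that are bounded and consistent, but the proof gives no rate. This work
determines the rate that consistency provides for episodic plants whose
responses to different histories vary independently. Suppose that episodes have
$\ell$ cycles, that every action used by a mode has probability at least $1/k$,
and that the observation laws have a fixed margin. Then the total error of the
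rule, averaged over any prior, is $O(k^{\ell(\ell+3)/2})$. This bound needs no
boundedness assumption and does not depend on the numbers of modes, actions or
observations. Noise-free examples show that the exponent is exact for every
$\ell$ as $k\to\infty$. More generally, drawing one mode per episode has
worst-case exponent $2\ell$, which no controller can improve, and a further
draw after $d$ cycles adds exactly $d$ to the exponent.
\end{abstract}

\noindent\emph{Keywords:} Adaptive control, Bayesian control rule, Thompson
sampling, Consistency, Subcube partitions

\section{Introduction}

A designer who owns one controller for each possible plant still has to decide
which of them to run. Often the list of plants is enormous because it combines
many local possibilities: each part of a machine may or may not be faulty, and
each door of a maze may or may not be locked. A guarantee that deteriorates
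with the length of the list says little in such cases. One would like the cost
of adaptation to depend on the complexity of the individual controllers
instead.

The Bayesian control rule \citep{OBa} draws a controller from the posterior in
every cycle, in the manner of \citet{Thompson}. \citet{OBb} proved that it
converges for a finite set of operation modes under two assumptions,
\emph{boundedness} and \emph{consistency}. The second says that a plant which
cannot be told from the true one under the true policy must call for the same
policy. Their proof uses a lower bound on the posterior of the true mode that
shrinks with the number of modes, and it yields no rate. Later work obtained
convergence of related samplers in countable classes \citep{Leike} and in
bandits \citep{Kalkanli}, as well as regret bounds that grow with time and with
the size or dimension of the class \citep{Gopalan,RussoVanRoy}. It is also known
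that redrawing in every cycle can be exponentially slower in the episode length
than keeping a draw for a whole episode \citep{Tutorial}, as is done by
\citet{Strens} and \citet{Osband}.

The aim of this paper is to find out exactly how much consistency delivers. The
analysis is limited to episodic plants that form a \emph{product family}, which
means that their responses to different histories can be combined freely. Let
$\ell$ be the episode length, let all nonzero action probabilities be at least
$1/k$, and let the observation laws have a fixed margin
(Section~\ref{sec:prelim}). Consider the rule that draws a mode at the start of
each episode and again after each cycle in a set
$D\subseteq\{1,\dots,\ell-1\}$. Its total error, averaged over the prior and
maximized over consistent product families and priors, is shown to be
\begin{equation}\label{eq:law}
  k^{\,2\ell+\sum_{d\in D}d\,-\,o(1)}
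  \qquad(\ell\text{ fixed},\ k\to\infty).
\end{equation}
For the Bayesian control rule the exponent is $\ell(\ell+3)/2$. For
$D=\emptyset$ it is $2\ell$, and no controller does better in the worst case.
For noise-free plants the upper bound holds for each true mode of positive
prior probability, however small that probability is.

The proofs rest on the observation that the cores of a consistent product family
form a subcube partition, an object from query complexity. Several ideas are
borrowed from that field. Quadratic upper bounds from intersecting certificates
go back to \citet{Blum} and \citet{Tardos}, and \citet{Jain} gave a randomized
version. The example below is built from the pointer function of \citet{GPW},
with a hard distribution in the style of \citet{ABB}. Such gadgets were iterated
by \citet{AKK} to obtain a nearly quadratic separation between query complexity
and subcube partitions. The lower bound for arbitrary controllers is a
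large-alphabet version of their result. The new contributions are the upper
bounds for noisy and multi-cycle plants, and the matching lower bound on the
cost of each redraw.

\section{Preliminaries}\label{sec:prelim}

Let $\fs A$ and $\fs O$ be finite sets of actions and observations. In cycle $t$
the controller issues $a_t\in\fs A$ and the plant answers with $o_t\in\fs O$.
Cycles are grouped into \emph{episodes} of length $\ell$. The plants and their
tailored controllers restart at the beginning of every episode, whereas the
adaptive controller remembers everything.

A \emph{context} of depth $j\le\ell$ is a string
$x=a_1o_1\dots a_{j-1}o_{j-1}a_j$, read from the start of an episode. Its depth
is written $|x|$, and $x_i$ denotes its prefix of depth $i$. An \emph{operation
mode} $m$ specifies an observation law $m_x$ on $\fs O$ for each context $x$. It
also has a \emph{policy} $\pi_m$, which assigns a law on $\fs A$ to each history
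within an episode. No assumption is made about the criterion by which the
policies were chosen.

The set of modes $\fs M$ is a \emph{product family} iff there are finite sets of
laws $\Lambda_x$ such that
\[
  \fs M=\prod_x\Lambda_x .
\]
In other words, every combination of local responses is a mode and comes with a
policy. The prior on $\fs M$ is arbitrary. It need not be a product or have full
support.

The family has \emph{width} $k$ iff every nonzero action probability of every
policy is at least $1/k$. It has \emph{margin} $\gamma\in(0,1]$ iff every nonzero
observation probability is at least $\gamma$, and any two distinct laws in the
same $\Lambda_x$ differ by at least $\gamma$ at some symbol. A
\emph{noise-free} family is one whose observation laws are point masses. It has
margin $1$, and hence every margin.

\section{Bayesian Control Rule}

The true mode $m^\ast$ is drawn from a prior $P$. Actions are treated as
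interventions, so the posterior weight $w(m)$ is proportional to $P(m)$ times
the probabilities that $m$ assigned to the observations received so far. This is
the conditional law of $m^\ast$ given the history, whichever controller is
used.

A \emph{schedule} is a set $D\subseteq\{1,\dots,\ell-1\}$. The rule $R_D$ draws a
mode from the current posterior at the start of each episode and after each
cycle $d\in D$ of the episode. It always follows the policy of the mode drawn
last. The Bayesian control rule is $R_D$ with $D=\{1,\dots,\ell-1\}$. Write
\[
  \sigma(D)\define\sum_{d\in D}d .
\]

The \emph{error} of a controller $C$ in cycle $t$ is the total variation distance
between its law of $a_t$, given the whole history, and the law that
$\pi_{m^\ast}$ prescribes after the same history. The \emph{total error}
$\Err(C)$ is the expected sum of these distances over all $t\ge1$. If it is
finite, then for every $m^\ast$ with $P(m^\ast)>0$ the errors tend to zero almost
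surely. This is the conclusion of Theorem~3 of \citet{OBb}.

Given the history, the mode that $R_D$ is following is independent of $m^\ast$.
By convexity of the distance, the expected error in a cycle is therefore at most
the probability that this mode has a policy different from $\pi_{m^\ast}$. The
same holds conditionally on $m^\ast$.

\section{Conflicts}

Let $S(m)$ be the set of contexts that have positive probability when $\pi_m$
controls the plant $m$. This set is closed under prefixes. In a family of width
$k$ and margin $\gamma$, each of its contexts of depth $j$ has probability at
least $k^{-j}\gamma^{j-1}$, so
\begin{equation}\label{eq:count}
  \bigl|\{x\in S(m):|x|=j\}\bigr|\le k^j\gamma^{1-j}.
\end{equation}

Running $\pi_m$ in the plant $m$ gathers evidence against $m'$ precisely when the
two differ somewhere on $S(m)$. For episodic modes, the definitions of
\citet{OBb} thus take the following form. The \emph{core} of $m$ is
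\[
  [m]\define\{m'\in\fs M: m'_x=m_x\text{ for all }x\in S(m)\},
\]
and the family is \emph{consistent} iff $m'\in[m]$ implies $\pi_{m'}=\pi_m$, for
all $m$ and $m'$.

Consistency ensures that each of two different policies refutes the other mode
somewhere. In a product family they must do so at a common place. Two modes $m$
and $m'$ are said to \emph{conflict} at $x$ iff $x\in S(m)\cap S(m')$ and
$m_x\ne m'_x$.

\begin{theorem}\label{th:conflict}
In a consistent product family the cores partition $\fs M$, and both $\pi_m$ and
$S(m)$ are constant on each core. Any two modes in different cores conflict at
some context.
\end{theorem}

\begin{proof}
If $m'\in[m]$, then $m'$ has the policy of $m$ and the same laws on $S(m)$.
Induction on the depth gives $S(m')=S(m)$, and hence $[m']=[m]$. This proves the
first statement. Now suppose that $m$ and $m'$ do not conflict. The mode that
equals $m$ on $S(m)$ and $m'$ elsewhere belongs to $\fs M$, and it lies in both
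$[m]$ and $[m']$. So the two cores coincide.
\end{proof}

For example, let $\ell=1$ and take three actions with binary responses. The five
sets $000$, $111$, $01{\ast}$, ${\ast}01$ and $1{\ast}0$ partition $\{0,1\}^3$. If
each mode plays uniformly among the actions whose responses are specified in its
set, the family is consistent, although no action is used by all modes.
Randomized policies are essential here. For $\ell=k=1$,
Theorem~\ref{th:conflict} forces all policies to be equal.

\section{Uncertainty}

The entropy of the posterior is too large to measure progress, since it counts
uncertainty about contexts that the true policy never uses. Instead, each
context is charged only through the modes that use it. For a posterior $w$,
define a measure $u_x$ on $\Lambda_x$ and its total mass $\nu_x$ by
\[
  u_x(\lambda)\define w\{m: x\in S(m),\ m_x=\lambda\},
  \qquad
  \nu_x\define w\{m:x\in S(m)\}.
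\]
Two independent draws from $w$ conflict at $x$ with probability $\chi(u_x)$,
where
\[
  \chi(u)\define\sum_{\lambda\ne\lambda'}u(\lambda)u(\lambda')
\]
and the sum runs over ordered pairs.

Let $B$ be a uniformly random subset of $\fs O$, and let $\theta$ be independent
and uniform on $[0,1]$. For a finite measure $u$ on $\Lambda_x$, with total mass
$|u|$, put
\[
  u^+\define u\{\lambda:\lambda(B)\ge\theta+\gamma/4\},\qquad
  u^-\define u\{\lambda:\lambda(B)\le\theta\}.
\]
The \emph{uncertainty} of $u$ is
\[
  \psi(u)\define\E_{B,\theta}\sqrt{u^+u^-}.
\]
Square roots of posterior masses are a standard device in Bayesian consistency
\citep{Walker}. The random test $(B,\theta)$ serves to remove any dependence on
the sizes of $\Lambda_x$ and $\fs O$. The function $\psi$ is nondecreasing,
concave and positively homogeneous, and $\psi(u)\le|u|/2$. The next theorem shows
that it contracts under observation and that it is large when conflicts are
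likely.

\begin{theorem}\label{th:psi}
Let the family have margin $\gamma$, and write
$u^o(\lambda)\define u(\lambda)\lambda(o)$. Then
\[
  \sum_{o\in\fs O}\psi(u^o)\le\Bigl(1-\frac{\gamma^2}{32}\Bigr)\psi(u)
  \qquad\text{and}\qquad
  |u|\,\psi(u)\ge\frac\gamma8\,\chi(u).
\]
\end{theorem}

\begin{proof}
Fix $B$ and $\theta$ with $u^+u^->0$; other values contribute nothing to either
side of the first inequality. Let $p^+$ and $p^-$ be the $u$-averages of the laws
counted in $u^+$ and $u^-$. Then
\[
  \sum_o\sqrt{(u^o)^+(u^o)^-}=\sqrt{u^+u^-}\,\sum_o\sqrt{p^+(o)p^-(o)} .
\]
Since $p^+(B)-p^-(B)\ge\gamma/4$, the two laws are at total variation distance at
least $\gamma/4$. The last sum is therefore at most
$\sqrt{1-\gamma^2/16}\le1-\gamma^2/32$. Averaging over $B$ and $\theta$ gives the
first inequality.

For the second, $|u|\ge2\sqrt{u^+u^-}$ yields
\[
  |u|\,\psi(u)\ge2\,\E[u^+u^-]
  =\sum_{\lambda\ne\lambda'}u(\lambda)u(\lambda')\,s(\lambda,\lambda'),
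\]
where $s(\lambda,\lambda')$ is the probability that one of the two laws is counted
in $u^+$ and the other in $u^-$. The laws differ by at least $\gamma$ at some
symbol. Adding this symbol to $B$, or removing it, changes
$\lambda(B)-\lambda'(B)$ by at least $\gamma$. Hence
$|\lambda(B)-\lambda'(B)|\ge\gamma/2$ with probability at least $1/2$. In that
case an interval of values of $\theta$ of length at least $\gamma/4$ separates
the laws. So $s(\lambda,\lambda')\ge\gamma/8$.
\end{proof}

\section{Total Error}

To resolve a conflict the controller has to reach it. Under $R_D$, every draw
made on the way has to cooperate, and this is unlikely if few modes use the
contexts at which the draws are made. For $d\in D$ set
\[
  \tau_d\define\frac{(\gamma/k)^d}{4\ell},
  \qquad
  \tau\define\prod_{d\in D}\tau_d=(4\ell)^{-|D|}(\gamma/k)^{\sigma(D)} .
\]
A context $y$ is \emph{rare} iff $|y|\in D$ and $\nu_y<\tau_{|y|}$. A context is
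\emph{accessible} iff none of its proper prefixes is rare. The proof below shows
that a constant share of all conflicts is accessible.

\begin{theorem}\label{th:upper}
For every consistent product family of width $k$ and margin $\gamma$, every prior
and every schedule $D$,
\[
  \Err(R_D)\le256\,\ell^2(4\ell)^{|D|}\,\gamma^{-3\ell(|D|+1)}\;
  k^{2\ell+\sigma(D)} .
\]
\end{theorem}

\begin{proof}
Let $w$ and $w'$ be the posteriors at the start and at the end of an episode. The
quantities $u_x$ and $\nu_x$ refer to $w$. Let
\[
  \Psi(w)\define\sum_x\psi(u_x),
  \qquad
  \varepsilon(w)\define1-\sum_{\text{cores }K}w(K)^2 .
\]
Thus $\varepsilon(w)$ is the probability that two independent draws lie in
different cores. By~\eqref{eq:count},
\begin{equation}\label{eq:psi-max}
  0\le\Psi(w)\le\tfrac12\sum_x\nu_x\le\tfrac12\,\ell\,k^\ell\gamma^{1-\ell}.
\end{equation}

The first step bounds the expected decrease of $\Psi$. The posterior is a
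martingale, so by concavity no term of $\Psi$ increases in expectation in any
cycle. Suppose that the episode arrives at $x$, and let $\tilde u_x$ be the
measure computed from the posterior at that moment. If the next observation $o$
has predictive probability $p(o)$, it replaces $\tilde u_x$ by
$\tilde u_x^o/p(o)$. Homogeneity and Theorem~\ref{th:psi} then give
\begin{equation}\label{eq:drop}
  \Psi(w)-\E[\Psi(w')\mid w]\ge
  \frac{\gamma^2}{32}\sum_x\Pr(x)\,\psi(\tilde u_x),
\end{equation}
where $\Pr(x)$ is the probability that the episode visits $x$.

Fix $x=a_1o_1\dots a_j$ with $\nu_x>0$, and put
$m(x)\define\prod_{i<j}m_{x_i}(o_i)$. Then
\[
  \Pr(x)=\alpha(x)\sum_mw(m)m(x),
\]
where $\alpha(x)$ is the probability that the rule issues $a_1,\dots,a_j$ when it
is fed $o_1,\dots,o_{j-1}$. The posterior on arrival is proportional to
$w(m)m(x)$, and $m(x)\ge\gamma^{\ell-1}$ whenever $x\in S(m)$. By homogeneity and
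monotonicity,
\[
  \Pr(x)\,\psi(\tilde u_x)\ge\alpha(x)\,\gamma^{\ell-1}\psi(u_x).
\]
The draws cut the $j$ cycles into blocks, which end at the depths $d\in D$ with
$d<j$ and at $j$. Consider the block ending at depth $d$. A mode with
$x_d\in S(m)$ takes each required action of the block with probability at least
$1/k$. Its weight at the start of the block is at least $\gamma^{\ell-1}w(m)$,
and equals $w(m)$ for the first block. Therefore
\begin{equation}\label{eq:reach}
  \alpha(x)\ge k^{-\ell}\,\gamma^{(\ell-1)|D|}\;\nu_x
  \prod_{d\in D,\ d<j}\nu_{x_d}.
\end{equation}
For accessible $x$ the last product is at least $\tau$. Inserting these bounds
into~\eqref{eq:drop} and using the second part of Theorem~\ref{th:psi} yields
\begin{equation}\label{eq:drop2}
  \Psi(w)-\E[\Psi(w')\mid w]\ge
  \frac{\gamma^{3+(\ell-1)(|D|+1)}\,\tau}{256\,k^{\ell}}
  \sum_{x\text{ accessible}}\chi(u_x).
\end{equation}

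The second step shows that the sum in~\eqref{eq:drop2} is at least
$\varepsilon(w)/2$. Take two independent draws $m$ and $m'$ from $w$. Suppose
first that $\varepsilon(w)\ge1/2$. By~\eqref{eq:count}, the probability that
$S(m)\cap S(m')$ contains a rare context is at most
\[
  \sum_{y\text{ rare}}\nu_y^2
  \le\sum_{d\in D}\tau_d\sum_{|y|=d}\nu_y
  \le\sum_{d\in D}\tau_d\,(k/\gamma)^d\le\frac14 .
\]
So with probability at least $\varepsilon(w)/2$ the draws lie in different cores
and share no rare context. They conflict by Theorem~\ref{th:conflict}. The
context of the conflict is accessible, because all its prefixes are shared.

Suppose next that $\varepsilon(w)<1/2$. Then some core $[m_0]$ has weight
$p>1/2$, and no context of $S(m_0)$ is rare. With probability $2p(1-p)\ge1-p$,
exactly one draw lies in this core, and the draws then conflict at an accessible
context. Since $\varepsilon(w)\le1-p^2\le2(1-p)$, the claim follows in this case
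too.

Let $w_s$ be the posterior at the start of episode $s$. Summing~\eqref{eq:drop2}
over episodes and using~\eqref{eq:psi-max} gives
\[
  \sum_s\E\,\varepsilon(w_s)\le
  256\,\ell\,\gamma^{-3-(\ell-1)(|D|+2)}\,k^{2\ell}/\tau .
\]
The function $\varepsilon$ is concave. Hence any draw made during episode $s$
falls outside $[m^\ast]$ with probability at most $\E\,\varepsilon(w_s)$, and
$\Err(R_D)\le\ell\sum_s\E\,\varepsilon(w_s)$. Finally,
$\sigma(D)\le(\ell-1)|D|$ implies
\[
  3+(\ell-1)(|D|+2)+\sigma(D)\le3\ell(|D|+1),
\]
which gives the stated bound.
\end{proof}

Without noise, averaging over the true mode is unnecessary. In particular, no
lower bound on its posterior probability is needed.

\begin{theorem}\label{th:worst}
For every noise-free consistent product family of width $k$, every prior, every
schedule $D$ and every $m^\ast$ with $P(m^\ast)>0$, the expected sum of the errors
of $R_D$ in the plant $m^\ast$ is at most
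$2\ell^3(4\ell)^{|D|}k^{2\ell+\sigma(D)}$.
\end{theorem}

\begin{proof}
Take $\gamma=1$. At the start of an episode, let $\epsilon$ be the posterior
weight outside $[m^\ast]$. Call a context of $S(m^\ast)$ a \emph{frontier} context
if it has never been visited but all its proper prefixes have. A mode
$m\notin[m^\ast]$ of positive weight conflicts with $m^\ast$ at an unvisited
context, so $S(m)$ contains a frontier context.

The modes that use a rare context of $S(m^\ast)$ weigh at most
$\sum_{d\in D}k^d\tau_d\le1/4$. If $\epsilon<1/2$, then $S(m^\ast)$ has no rare
context at all. In either case, $\sum\nu_x\ge\epsilon/2$, where the sum runs over
the accessible frontier contexts. An episode visits at most one frontier
context. By~\eqref{eq:reach}, it visits one with probability at least
$k^{-\ell}\tau\epsilon/2$. This can happen at most $|S(m^\ast)|\le\ell k^\ell$
times. So the expected sum of $\epsilon$ over all episodes is at most
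$2\ell k^{2\ell}/\tau$.

As long as all draws of an episode lie in $[m^\ast]$, the episode stays in
$S(m^\ast)$ and refutes no member of $[m^\ast]$. The weight outside the core then
remains at most $\epsilon$. Hence some draw falls outside the core with
probability at most $\ell\epsilon$, and the expected error of the episode is at
most $\ell^2\epsilon$.
\end{proof}

\section{Witness Trees}

To attain these bounds, a family needs cores that conflict pairwise and yet use
almost disjoint sets of contexts. It must keep this property while the
controller learns. It must also assign a policy of small width to \emph{every}
combination of responses. The following construction meets the three
requirements.

Fix integers $n\ge8$ and $h\ge1$, and let $H\define h\ell$. Consider a tree of
depth $H$ in which each internal node has $n^2$ children, arranged in $n$ columns
of $n$ rows. Write $[n]\define\{1,\dots,n\}$ and define alphabets
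\[
  \Sigma_0\define\{\ast\},\qquad
  \Sigma_{i+1}\define\{0,1\}\cup([n]^n\times\Sigma_i).
\]
A symbol $(r,z)\in[n]^n\times\Sigma_i$ is a \emph{record}. It names one row $r(c)$
in each column $c$ and carries a payload $z$.

A mode assigns an arbitrary value in $\Sigma_H$ to each leaf. An internal node $v$
of depth $i$ receives a value in $\Sigma_i\cup\{\bot\}$ from its children as
follows. A child in column $c$ is \emph{valid} iff
\begin{enumerate}
\item its value is a record $(r,z)$, and it lies in row $r(c)$;
\item all other children in column $c$ have value $1$;
\item for each column $c'\ne c$, the child in row $r(c')$ has value $0$.
\end{enumerate}
At most one child is valid, because the column of a valid child contains no $0$
and no second record. If there is a valid child, then $v$ has value $z$, and the
$2n-1$ children mentioned in the three conditions are its \emph{witnesses}. They
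are boxed in this small illustration with $r=(3,1,4,2)$:
\[
\begin{array}{cccc}
1&\boxed{(r,z)}&1&1\\
1&\boxed{1}&1&\boxed{0}\\
\boxed{0}&\boxed{1}&1&1\\
1&\boxed{1}&\boxed{0}&1
\end{array}
\]

If there is no valid child, then $v$ has value $\bot$, and its witnesses are the
children read by the following procedure. Read each column from the top until
two values other than $1$ have appeared or the column ends. Call a column a
candidate if it has exactly one value other than $1$ and this value is a record.
If there is exactly one candidate, read also the children that its record names
in the other columns. The column of a valid child would be the only candidate,
so the values read prove that no child is valid. At most $3n$ of these values
differ from $1$.

The \emph{witness tree} $W(m)$ is the smallest set of nodes that contains the root
and the witnesses of each of its internal nodes.

The plant lets the controller descend $h$ levels per cycle. The actions are the
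elements of $([n]^2)^h$ and one further action, \emph{stop}. A sequence of $\ell$
actions other than \emph{stop} names a leaf, and the last observation of such an
episode is the value of that leaf. Every other context returns a blank symbol.
If the history so far names a node of $W(m)$, then $\pi_m$ chooses uniformly
among the actions that lead to a node of $W(m)$. After any other history it plays
\emph{stop}. Call this family $\fs F(n,h,\ell)$.

\begin{theorem}\label{th:family}
$\fs F(n,h,\ell)$ is a noise-free consistent product family of width $n(4n)^h$.
\end{theorem}

\begin{proof}
The leaf values are unconstrained, so the family is a noise-free product family.
If $m'\in[m]$, the two modes agree on the leaves of $W(m)$. The values of the
witnesses of a node determine both its value and its set of witnesses. By
induction from the leaves, every node of $W(m)$ has the same value and witnesses
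under $m'$. So $W(m')=W(m)$ and $\pi_{m'}=\pi_m$.

For the width, count the nodes of $W(m)$ that lie $i$ levels below a node
$v\in W(m)$. If the value of $v$ is not $\bot$, then none of its witnesses has
value $\bot$, and the count is exactly $(2n-1)^i$. In general the count is at
most $n(4n)^i$. This is clear for $i=0$. For $i\ge1$, at most $n^2$ witnesses
have value $1$ and at most $3n$ do not, so by induction the count is at most
\[
  n^2(2n-1)^{i-1}+3n\cdot n(4n)^{i-1}\le n(4n)^i .
\]
Taking $i=h$ completes the proof.
\end{proof}

The prior is defined from the top down. Each internal node $v$ independently
receives a uniformly random \emph{layout} $(c_v,r_v)\in[n]\times[n]^n$. In each
column $c$, the child in row $r_v(c)$ is \emph{marked}. The marked child in column
$c_v$ is \emph{special}. The root is labelled $\ast$. If $v$ is labelled $z$, then
its special child is labelled $(r_v,z)$, its other marked children $0$, and its
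remaining children $1$. The labels of the leaves form the mode. The value of
every node then equals its label, and the witnesses of $v$ are its marked
children and the children in column $c_v$.

The \emph{key} of a node is the leaf reached from it by following special
children; a leaf is its own key. A node is \emph{exposed} once its key has been
visited. A column is \emph{open} iff its marked child is not exposed.

\begin{theorem}\label{th:posterior}
Under this prior and any controller, the history determines which nodes are
exposed and which columns of an unexposed node are open. Given the history, the
layouts are independent. For an unexposed internal node $v$, the column $c_v$ is
uniform among the open columns. Independently of $c_v$, the marked child of each
open column is uniform among the unexposed children in that column.
\end{theorem}

\begin{proof}
Move upwards from a leaf until the first node $u$ that is not special, or until
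the root. The nodes on this path are exactly those whose key is the given leaf.
The value of the leaf is a nest of records, one for each special node on the
path, around the label of $u$. Observing it is equivalent to learning that these
nodes are special, the layouts of their parents, and, unless $u$ is the root,
whether $u$ is unmarked or marked but not special. So the exposed nodes are
known. Moreover, each observation is a conjunction of conditions on single
layouts, and the layouts remain independent.

If $v$ is unexposed, then so is its special child, and the conditions on its
layout are of two kinds. An exposed unmarked child in column $c$ excludes one
value of $r_v(c)$. An exposed marked child in column $c$ fixes $r_v(c)$ and
excludes $c_v=c$. Conditioning the uniform layout on these gives the stated law.
\end{proof}

\section{Dilution}

At a node about which little is known, a given child is a witness with
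probability of order $1/n$. A mode drawn after $d$ cycles therefore recognizes
the current node as part of its witness tree with probability of order
$n^{-hd}$, and otherwise stops. This dilution is the price of the redraw. The
difficulty is that some parts of the tree become well known early, and there the
rule moves much faster. The proof shows that these parts cannot spread to the
root in time.

Say that the root is \emph{hidden} iff it is unexposed and has at least $n/2$ open
columns. This event is determined by the history. Suppose that it holds at the
start of an episode. The first action of $\pi_{m^\ast}$ passes through the special
column of the root with probability $n/(2n-1)>1/2$. By
Theorem~\ref{th:posterior}, the first action of any controller does so with
posterior expected probability at most $2/n\le1/4$. So the expected error of this
cycle is at least $1/4$. A root that has ceased to be hidden never becomes hidden
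again. Hence, for every controller $C$ and every integer $T\ge0$,
\begin{equation}\label{eq:hidden}
  \Pr(\text{the root is hidden after $T$ episodes})\ge\tfrac12
  \quad\Longrightarrow\quad
  \Err(C)\ge\frac{T+1}{8}.
\end{equation}

\begin{theorem}\label{th:lower}
For the family $\fs F(n,h,\ell)$ with the prior above, and for every schedule $D$,
\[
  \Err(R_D)\ge\frac1{16}\Bigl(\frac n9\Bigr)^{h(2\ell+\sigma(D))}.
\]
\end{theorem}

\begin{proof}
Call a leaf \emph{fresh} at the start of an episode if the following holds for
every internal node $v$ on its path. The node $v$ is unexposed and has at least
$n/2$ open columns, and the next node of the path is unexposed and lies in an
open column with at least $n/2$ unexposed children.

By Theorem~\ref{th:posterior}, each node on the path to a fresh leaf is a witness
of its parent with posterior probability at most $2/n+2/n$, and these events are
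independent. If $x$ is the context of this leaf, then $\nu_{x_d}\le(4/n)^{hd}$ for
every $d\le\ell$. The posterior does not change before the last observation of
the episode. A mode $m$ of positive weight follows the path through a block
ending at depth $d$ only if $x_d\in S(m)$, and then takes each required action
with probability $(2n-1)^{-h}$. So, given the history and the true mode, $R_D$
visits this leaf with probability
\[
  (2n-1)^{-H}\,\nu_x\prod_{d\in D}\nu_{x_d}
  \;\le\;p\define n^{-H}(4/n)^{h(\ell+\sigma(D))}.
\]

Let $T\define\lfloor 9^{-H}/(2p)\rfloor$, and condition on all the true layouts.
Define \emph{tainted} nodes and \emph{lost} columns from the bottom up:
\begin{enumerate}
\item A leaf is tainted if it is visited while fresh in one of the first $T$
episodes.
\item A column is lost if its marked child is tainted, or if at least half of its
children are tainted.
\item An internal node is tainted if its special column is lost, or if at least
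half of its columns are lost.
\end{enumerate}
Each leaf is tainted with probability at most $Tp$. Suppose that each child of a
node is tainted with probability at most $q$. By Markov's inequality, each column
is lost with probability at most $3q$, and the node is tainted with probability
at most $9q$. Thus the root is tainted with probability at most
$9^HTp\le1/2$.

Assume that the root is not tainted, and call it \emph{protected}. Recursively,
call a child of a protected node protected if it is not tainted and its column is
not lost. The special child of a protected node is protected, so the key of a
protected node is a protected leaf.

No protected leaf is visited in the first $T$ episodes. Otherwise, consider the
first episode with such a visit. At its start no protected node is exposed. Every
node $v$ above the visited leaf is protected, so more than $n/2$ of its columns
are not lost. These columns are open, since their marked children are protected.
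Each of them also contains more than $n/2$ protected, and hence unexposed,
children. The path continues through a protected child in one of these columns.
So the leaf is fresh when it is visited, and it is tainted. This is a
contradiction.

It follows that after $T$ episodes the root is unexposed and all its columns that
are not lost are open. So the root is hidden with probability at least $1/2$, and
\eqref{eq:hidden} gives
\[
  \Err(R_D)\ge\frac{9^{-H}}{16\,p}
  =\frac1{16}\Bigl(\frac n9\Bigr)^{h\ell}
   \Bigl(\frac n4\Bigr)^{h(\ell+\sigma(D))},
\]
which implies the claim.
\end{proof}

A controller that is free to visit any leaf avoids the dilution. It still has to
search at every level of the tree.

\begin{theorem}\label{th:all}
For the same family and prior, every controller $C$ satisfies
$\Err(C)\ge\frac1{16}(n/4)^{2h\ell}$.
\end{theorem}

\begin{proof}
Run $T$ episodes and fix an internal node $v$. Let $X_v$ count the children of $v$
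that become exposed in an episode at whose start $v$ is unexposed. Let $Y_v$
count the marked ones among them.

Suppose that such an episode visits a leaf in the subtree of an unexposed child
$u$. Whether this exposes $u$ depends only on the layouts in that subtree. By
Theorem~\ref{th:posterior}, conditioning on it does not alter the law of the
layout of $v$. Hence $u$ is marked with probability at most $2/n$ if its column
has at least $n/2$ unexposed children. Any other marked child counted in $Y_v$
comes after more than $n/2$ exposures in its own column, so there are at most
$2X_v/n$ of these. Therefore
\[
  \E Y_v\le\frac4n\,\E X_v .
\]

Call $v$ \emph{broken} if, after $T$ episodes, it is exposed or has fewer than
$n/2$ open columns. Then either $Y_v>n/2$, or its special child was exposed while
at least $n/2$ columns were open. In the latter situation, a newly exposed marked
child is special with probability at most $2/n$. Each alternative thus has
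probability at most $(2/n)\E Y_v$, and
\[
  \Pr(v\text{ is broken})\le\frac{16}{n^2}\,\E X_v .
\]
Exposed internal nodes are broken, and at most $T$ leaves are exposed. Summing the
inequality over each level of the tree shows that the root is broken with
probability at most $(4/n)^{2H}T$. Now take
$T\define\lfloor(n/4)^{2H}/2\rfloor$ and apply~\eqref{eq:hidden}.
\end{proof}

It remains to choose $n$ and $h$ for a given width.

\begin{theorem}\label{th:exact}
Let $k\ge e^{36}$ and $\kappa\define k\,e^{-6\sqrt{\ln k}}$. For every $\ell$ there
are a noise-free consistent product family of width $k$ and a prior such that
\[
  \Err(R_D)\ge\tfrac1{16}\,\kappa^{2\ell+\sigma(D)}\ \text{ for every schedule }D,
  \qquad
  \Err(C)\ge\tfrac1{16}\,\kappa^{2\ell}\ \text{ for every controller }C .
\]
\end{theorem}

\begin{proof}
Take $h\define\lfloor\sqrt{\ln k}\rfloor\ge6$ and
$n\define\lfloor(4^{-h}k)^{1/(h+1)}\rfloor$. Then $n(4n)^h\le k$. Moreover
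$k^{1/(h+1)}\ge e^{36/7}$, so $n\ge k^{1/(h+1)}/8\ge8$. Consequently
\[
  h\ln\frac n9\ge\ln k-\frac{\ln k}{h+1}-h\ln72\ge\ln k-6\sqrt{\ln k}.
\]
Apply Theorems~\ref{th:family}, \ref{th:lower} and~\ref{th:all}.
\end{proof}

Together with Theorem~\ref{th:upper}, this proves~\eqref{eq:law}. The gap between
the rules is also visible at a fixed width. With $h=1$ and $n=18$, the width is
$1296$, and the Bayesian control rule has total error at least
$2^{\ell(\ell+3)/2}/16$. On the same family, one draw per episode has total error
$2^{O(\ell)}$.

\section{Dependent Responses}

Two examples show that the product assumption cannot simply be dropped. Both are
noise-free and consistent.

First, let $\ell=k=1$ and take $N$ actions. Mode $i$ answers $1$ to action $i$ and
$0$ to the others, and its policy plays $i$. Under the uniform prior, any
controller plays the right action in episode $s$ with probability at most $s/N$.
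Its total error is therefore at least $(N-1)/2$.

Second, a product over the state--action pairs of a Markov plant is not enough.
Let $\ell=k=2$. In the first cycle, action $0$ leads to a hub. Each of the actions
$1,\dots,N$ leads either to the hub or to a dead end, and all combinations are
allowed. The state reached is observed. In the second cycle, action $0$ at the
hub returns a number $z\in[N]$, which is a further free parameter; all other
responses are blank. A mode begins with action $z$ if that action leads to the
hub, and otherwise with a fair choice between $z$ and $0$. It then plays $0$. The
contexts that a mode uses determine $z$ and the effect of action $z$, so the
family is consistent.

Let $z$ be uniform under the prior, and let $z$ be the only nonzero action that
leads to the hub. Every rule $R_D$ then tries the candidates one at a time. The
stage with $j$ candidates is reached with probability $j/N$ and has error
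$1-1/j$. So the total error is $(N-1)/2$, although playing $0$ twice would
identify the plant.

\section{Summary and Conclusions}

For episodic product families, consistency alone gives a quantitative
convergence theorem. Any two cores conflict at a context that both of them use.
As a result, the total error averaged over the prior is controlled by the width,
the margin and the episode length. Neither boundedness nor the number of modes
plays a role.

The same analysis shows where improvement ends. In the worst case every
controller has total error $k^{2\ell-o(1)}$ or more, and one posterior draw per
episode attains this exponent. A redraw after $d$ cycles adds $d$ to it. The
Bayesian control rule therefore has the optimal exponent for $\ell=1$ and for no
longer episode length.

The lower bounds use action and observation alphabets that grow with $k$, and
their policies are constructed for the purpose. They concern consistency only:
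the examples are not claimed to satisfy boundedness. It remains open whether the
same exponents hold with binary observations, and whether the factor
$e^{-6\sqrt{\ln k}}$ in Theorem~\ref{th:exact} can be replaced by a constant.

\end{document}
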